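# Exact asymptotic error of a safeguarded two-step inertial method for a class of split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van and Anh proved strong convergence, without a rate, of a safeguarded two-step inertial Tseng method for bilevel split variational inequalities. They also reported a several-hundredfold speed-up on a minimum-norm split feasibility problem. We find the exact asymptotic error of their method on a class of such problems. The constraint sets are cones satisfying an angle condition, and either the target cone is a half-space or the linear operator is a co-isometry. The outer step is $\varepsilon_n=1/(n+2)$, and the safeguard $\eta_n$ is proportional to $(n+2)^{-p}$ with $0\le p<3/2$. The two inertial caps satisfy $\gamma>1+\xi$, with $\xi$ below an explicit bound. If the three starting points have linearly independent components in the lineality space of the solution set, then
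$$\|x^n-x^*\|\sim\frac{\sqrt{1-\xi}}{1+\xi}\,\frac{\eta_n}{\sqrt{\varepsilon_n}}.$$
A corresponding result holds on affine subspaces. In both cases the method is polynomially slower than its version without inertia. For the published random test problem and parameters, with independent uniform data, the error is of exact order $n^{-0.51}$ with probability at least $1-\exp(-10)$. Without inertia it is of order $n^{-1}$.

**AMS subject classifications (2020):** Primary 65K15; Secondary 47J25, 90C33.

**Keywords:** Bilevel split variational inequality problem; Split feasibility problem; Two-step inertia; Lower bound; Exact convergence rate.

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, nonempty closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. The split variational inequality problem [5] asks for a solution of the variational inequality for a mapping $F_1$ on $C$ whose image under $A$ solves the variational inequality for a mapping $F_2$ on $Q$. If $\Omega$ is its solution set and $F$ is strongly monotone and Lipschitz continuous, the associated bilevel problem is
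$$\text{find }x^*\in\Omega\text{ with }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.\tag{1}$$
For $F_1=F_2=0$ and $F=I$, this is the minimum-norm version of the split feasibility problem [4]:
$$\text{minimize }\|x\|\text{ over }\Gamma=\{x\in C:Ax\in Q\}.\tag{2}$$

Huy et al. [10] solved (1) by two self-adaptive Tseng steps followed by a step along $-F$ with step size $\varepsilon_n$. Van and Anh [14] added the extrapolation
$$y^n=x^n+\alpha_nd^n-\beta_nd^{n-1},\qquad \alpha_n=\min\Big\{\gamma_n,\frac{\eta_n}{\|d^n\|}\Big\},\qquad\beta_n=\min\Big\{\xi_n,\frac{\eta_n}{\|d^{n-1}\|}\Big\},\tag{3}$$
where $d^n=x^n-x^{n-1}$ and $\eta_n/0=\infty$. A one-step safeguard of this type appears, for example, in [13].

The convergence theorem of [14] requires $\eta_n=o(\varepsilon_n)$ and allows arbitrary nonnegative caps $\gamma_n,\xi_n$. Example 3 of [14] uses this freedom on an instance of (2), with
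$$\varepsilon_n=\frac1{n+2},\qquad\eta_n=\frac1{(n+2)^{1.01}},\qquad\gamma_n=10^6,\qquad\xi_n=10^{-4}.$$
There the method reaches the tolerance $10^{-4}$ in 2498 iterations, against 776266 for the method of [6]. This raises the question whether the convergence theorem can be strengthened to an acceleration theorem, at least for such problems and parameters.

Inertia is known to be harmful in other settings. Maulén, Fierro, and Peypouquet [11, Example 10] give a scalar fixed point problem on which constant inertia slows or destroys convergence. Poon and Liang [12] relate the effect of inertia to the shape of the trajectory. Goujaud, Taylor, and Dieuleveut [8] construct functions on which the heavy-ball method has planar cycles. These results do not determine a rate for (3), whose coefficients depend on the trajectory and compete with a vanishing outer step.

Two other works are closer in mechanism. Bartlett, Long, and Bousquet [1] show that a gradient perturbation of fixed length leads to a two-cycle on quadratics. Dauchot and Démery [7] find circular orbits for a self-propelled particle in a harmonic trap, and study their linear stability in an autonomous differential equation.

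In this paper we answer the question negatively. Under Assumption 1 below, which concerns conic instances of (2), a first cap $\gamma>1+\xi$, a small second cap $\xi$, and nondegenerate starting points, we prove that
$$\lim_{n\to\infty}\frac{\sqrt{\varepsilon_n}}{\eta_n}\,\|x^n-x^*\|=\frac{\sqrt{1-\xi}}{1+\xi}.\tag{4}$$
The steps have length asymptotic to $\eta_n/(1+\xi)$ and become orthogonal to $x^n-x^*$, as in the orbits of [7]. The result is global and holds for every instance in the class. In finite dimensions it holds for almost every start, provided the solution set contains a three-dimensional subspace.

For $\eta_n=(n+2)^{-p}$, treating inertia as an error term, as in [14], gives the upper bound $O(n^{1-p})$. The true order is $n^{1/2-p}$, and the order without inertia is $n^{-1}$. We know of no earlier exact rate for the rule (3).

Section 2 contains two auxiliary lemmas. Section 3 proves (4) and its affine counterpart. Section 4 applies the result to the test problem of [14].

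## 2 Preliminaries

For a closed convex cone $C$, let $C^\circ$ be its polar cone and $d_C$ its distance function. Moreau's decomposition (see [2]) states that $x-P_Cx$ lies in $C^\circ$ and is orthogonal to $P_Cx$. Hence
$$d_C(x)=\max\{\langle a,x\rangle:a\in C^\circ,\ \|a\|\le1\},$$
and $d_C$ is sublinear.

Part (ii) of the next lemma is a variant of the forward-backward inequality of Beck and Teboulle [3, Lemma 2.3].

**Lemma 1.** Let $C,D$ be closed convex cones in a Hilbert space, let $c,\rho\in(0,1)$, and suppose that
$$\langle a,b\rangle\ge-c\|a\|\|b\|\quad\text{for all }a\in C^\circ,\ b\in D^\circ.\tag{5}$$
Let $V$ be the largest linear subspace of $C\cap D$. Given $y$, put
$$w=P_Cy,\quad R_1=y-w,\quad R_2=\rho(w-P_Dw),\quad R=R_1+R_2,\quad Ty=y-R.$$
Let $k=\rho/(1-\rho)$, $\sigma=(1-c)/2$, and $g=c^{-1}d_C^2+kd_D^2$. Then, for all $x,y$:

(i) $\|Ty\|\le\|y\|$ and $P_VTy=P_Vy$;

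(ii) $\|Ty-x\|^2+g(Ty)+\sigma\|R\|^2\le\|y-x\|^2+g(x)$;

(iii) $g(Ty)+|\langle R,Ty\rangle|\le K\|R\|^2$, where $K$ depends only on $c$ and $\rho$.

*Proof.* The map $T$ is nonexpansive and fixes $0$. Both polar cones are orthogonal to $V$. This gives (i).

By (5) and Moreau's decomposition,
$$\begin{gathered}d_D(-R_1)\le c\|R_1\|,\qquad d_C(Ty)\le d_C(-R_2)\le c\|R_2\|,\qquad d_D(Ty)=\|R_2\|/k,\\ \langle R_1,w\rangle=0,\qquad\langle R_2,Ty\rangle=\|R_2\|^2/k.\end{gathered}\tag{6}$$
In particular, $g(Ty)\le(c+1/k)\|R_2\|^2$. Therefore
$$\begin{aligned}\|y-x\|^2-\|Ty-x\|^2&=\|R_1\|^2+2\langle R_1,w-x\rangle+\|R_2\|^2+2\langle R_2,Ty-x\rangle\\&\ge\|R_1\|^2-2\|R_1\|d_C(x)+(1+2/k)\|R_2\|^2-2\|R_2\|d_D(x)\\&\ge(1-c)\|R_1\|^2+(1+1/k)\|R_2\|^2-g(x)\\&\ge(1-c)(\|R_1\|^2+\|R_2\|^2)+g(Ty)-g(x),\end{aligned}$$
which implies (ii). Finally, $\langle R,Ty\rangle=\|R_2\|^2/k-\langle R_1,R_2\rangle$, and (5) gives $\|R\|^2\ge(1-c)(\|R_1\|^2+\|R_2\|^2)$. This proves (iii). □

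We call a real sequence *small* if it is the sum of an $O(1/n)$ sequence and an absolutely summable sequence. The symbol $\mu_n$ denotes a small sequence that may change from one occurrence to the next.

**Lemma 2.** Let $U_*>0$. Let $\{U_n\}$ and $\{\Theta_n\}$ be bounded real sequences with $\sum\Theta_n^2/n<\infty$ and
$$U_{n+1}-U_n=\frac{2\Theta_n}{\sqrt n}+\mu_n,\qquad\Theta_{n+1}-\Theta_n=\frac{U_*-U_n+\Theta_n^2}{U_*\sqrt n}+\mu_n.\tag{7}$$
Then $U_n\to U_*$ and $\Theta_n\to0$.

*Proof.* Put $X_n=U_n-U_*$. Up to an absolutely summable error, the increment of the bounded sequence $X_n\Theta_n/\sqrt n$ is
$$\frac1n\Big(2\Theta_n^2+\frac{X_n\Theta_n^2-X_n^2}{U_*}\Big).$$
Hence $\sum X_n^2/n<\infty$.

The function
$$H(U,\Theta)=U_*\exp(-1)-(U-\Theta^2)\exp(-U/U_*)$$
is smooth and nonnegative, and it vanishes only at $(U_*,0)$. Thus $H_n=H(U_n,\Theta_n)$ is $O(X_n^2+\Theta_n^2)$, and $\sum H_n/n<\infty$. Moreover,
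$$2\Theta\,\partial_UH+U_*^{-1}(U_*-U+\Theta^2)\,\partial_\Theta H=0.$$
Taylor's formula and (7) now show that $H_{n+1}-H_n$ is small.

Suppose that $H_n\ge2\delta>0$ for infinitely many $n$. Then there is $\delta'>0$ such that $H_i\ge\delta$ on $[n,(1+\delta')n]$ for all large such $n$. This contradicts $\sum H_n/n<\infty$. So $H_n\to0$, and the conclusion follows by boundedness. □

## 3 The algorithm and convergence analysis

We study the method of [14] for problem (2), namely [14, Algorithm 5] with $F=I$, with constant caps and constant relaxation.

---

**Algorithm 1** ([14])

**Step 0.** Choose $\rho\in(0,1)$, $\gamma,\xi,p\ge0$, and $\bar\eta>0$. Put $\varepsilon_n=1/(n+2)$ and $\eta_n=\bar\eta(n+2)^{-p}$.

**Step 1.** Choose $x^{-2},x^{-1},x^0\in\mathcal H_1$, and set $n=0$.

**Step 2.** Compute $y^n$ from (3) with $\gamma_n=\gamma$ and $\xi_n=\xi$.

**Step 3.** With $w=P_Cy^n$ and $s=P_Q(Aw)-Aw$, compute
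$$Ty^n=w+\rho\frac{\|s\|^2}{\|A^*s\|^2}A^*s\qquad(Ty^n=w\text{ if }A^*s=0).$$

**Step 4.** Set $x^{n+1}=(1-\varepsilon_n)Ty^n$, increase $n$ by one, and return to Step 2.

---

**Assumption 1.**

$A_1$) $C$ and $Q$ are closed convex cones, and either $Q$ is a half-space or $AA^*=I$.

$A_2$) $C$ and $D=A^{-1}(Q)$ satisfy (5) for some $c\in(0,1)$.

$A_3$) With $\nu=\min\{1,3-2p\}$,
$$0\le p<\frac32,\qquad0\le\xi\le\frac{\nu(1-c)^2}{2000},\qquad\gamma>1+\xi.$$

$A_4$) The projections of $x^{-2},x^{-1},x^0$ onto $V=\Gamma\cap(-\Gamma)$ are linearly independent.

**Remark 1.** Under $A_1$, the solution of (2) is $x^*=0$, and Step 3 is the map $T$ of Lemma 1. If $Q=\{y:\langle q,y\rangle\ge0\}$ and $w\notin D$, the correction in Step 3 equals
$$-\rho\langle A^*q,w\rangle A^*q/\|A^*q\|^2=\rho(P_Dw-w).$$
If $AA^*=I$, then $\|A^*s\|=\|s\|$ and $P_Dw=w+A^*s$.

**Remark 2.** For use in Theorem 2, we prove Lemmas 3–6 and Theorem 1 for a slightly more general rule. Each norm $\|d^i\|$ in (3) may be replaced by $(\|d^i\|^2+\theta_i^2\eta_i^2)^{1/2}$, where $\theta_i\ge0$ and $\sum\theta_i^2<\infty$. Algorithm 1 is the case $\theta_i=0$.

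Assumption 1 is in force through Theorem 1. Put $M=10/(1-c)$, so that
$$\xi M\le\nu/200,\qquad\xi M^2\le1/20.\tag{8}$$
Let $R^n=R_1^n+R_2^n$ be the vectors of Lemma 1 for $y=y^n$.

**Lemma 3.** We have $\|x^n\|=O(n\eta_n)$, $\|R^n\|=O(\eta_n)$, and $\limsup(1+\xi)\|d^n\|/\eta_n<M$. In particular, $\beta_n=\xi$ for all large $n$.

*Proof.* Since $\|y^n-x^n\|\le2\eta_n$, Lemma 1(i) gives
$$(n+2)\|x^{n+1}\|\le(n+1)\|x^n\|+2(n+1)\eta_n.$$
Summation yields
$$\limsup\frac{\|x^n\|}{n\eta_n}\le\frac2{2-p}\le\frac4{1+\nu}\le4-2\nu.$$
By (6) and sublinearity,
$$\|R_1^n\|=d_C(y^n)\le c\|R_2^{n-1}\|+2\eta_n$$
and
$$\|R_2^n\|\le\rho\big(d_D(x^n)+2\eta_n+c\|R_1^n\|\big)\le(1-\rho+\rho c^2)\|R_2^{n-1}\|+2\rho(1+c)\eta_n.$$
As $\eta_{n-1}/\eta_n\to1$, we get $\limsup\|R_i^n\|/\eta_n\le2/(1-c)$ for $i=1,2$. The identity
$$d^{n+1}=(y^n-x^n)-R^n-\frac{x^{n+1}}{n+1}$$
now gives $\limsup\|d^n\|/\eta_n\le(10-2\nu)/(1-c)$. It remains to note that $(1+\xi)(10-2\nu)<10$ and $\xi M<1$. □

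We rescale the step, the position, and the residual:
$$v_n=\frac{(1+\xi)d^n}{\eta_n},\qquad z_n=\frac{(1+\xi)x^n}{n\eta_n},\qquad r_n=\frac{(1+\xi)R^n}{\eta_n},\qquad G_n=\frac{(1+\xi)^2g(x^n)}{\eta_n^2}.$$
We also put
$$t_n=\frac{1+\xi}{\alpha_n},\quad e_n=t_n-1,\quad u_n=\frac{v_n}{t_n},\quad\Delta_n=v_n-v_{n-1},\quad\zeta_n=\langle z_n,v_n\rangle,\quad U_n=n\|z_n\|^2.$$
In this notation, (4) says that $U_n\to1-\xi$.

By (3),
$$t_n=\max\big\{t_*,(\|v_n\|^2+(1+\xi)^2\theta_n^2)^{1/2}\big\},\qquad t_*=(1+\xi)/\gamma<1.$$
Using Lemma 3, fix $m\ge3$ such that $t_n\le M$ and $\beta_n=\xi$ for $n\ge m$. From now on $n\ge m$, and implied constants may depend on the problem, the parameters, and the trajectory. Errors will be measured by the bounded sequence
$$\omega_n=\frac1n+\sum_{|i-n|\le1}\big(|e_i|+\|r_i\|+\|z_i\|+\|\Delta_i\|+\theta_i\big).$$

With $\kappa_n=\eta_{n+1}/\eta_n=1-p/n+O(n^{-2})$, the iteration reads
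$$\begin{gathered}\kappa_n(v_{n+1}+z_{n+1})=\pi_n-r_n,\qquad\pi_n:=(1+\xi)u_n-\xi v_{n-1}/\kappa_{n-1},\\(n+1)z_{n+1}-v_{n+1}=nz_n/\kappa_n.\end{gathered}\tag{9}$$

We have $\|u_n\|\le1$ and $v_n-u_n=e_nu_n$. For each $n$, either $e_n$ equals the negative constant $t_*-1$, or $1-\|u_n\|^2=O(\theta_n^2)$. In both cases,
$$1-\|u_n\|^2=O(e_n^2+\theta_n^2),\qquad\|v_n\|^2-\|u_n\|^2\ge2e_n+e_n^2-O(\theta_n^2).\tag{10}$$
In particular, $\|v_i\|^2=1+2e_i+O(\omega_n^2)$ for $|i-n|\le1$.

The second line of (9) and Lemma 1(iii) give
$$z_{n+1}-z_n=\frac{v_{n+1}}n+O\Big(\frac{\omega_n}n\Big),\qquad G_{n+1}=O(\|r_n\|^2),\qquad\langle r_n,z_n\rangle=O\Big(\frac{\omega_n}n\Big).\tag{11}$$
For the last estimate, use $\langle r_n,z_{n+1}\rangle=O(\|r_n\|^2/n)$ and $z_{n+1}-z_n=O(1/n)$.

In the rest of this section, an unmarked sum runs over $m\le n<N$. Write
$$L=\sum\frac1n,\qquad\mathcal E=\sum e_n^2,\qquad\mathcal R=\sum\|r_n\|^2,\qquad\mathcal Z=\sum\|z_n\|^2,$$
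$$\mathcal Y=\sum\|u_n-v_{n-1}\|^2,\qquad\mathcal S=-\sum e_n\langle u_n,z_n\rangle,\qquad\mathcal N=1+\sum\frac{\omega_n}n.$$
Finally, let
$$J_n=\|\pi_n\|^2-\|\pi_n-r_n\|^2+G_n-\kappa_n^2G_{n+1},\qquad\mathcal J=\sum J_n.$$
Apply Lemma 1(ii) with $x=x^n$ and $y=y^n$. Since $g(x^{n+1})\le g(Ty^n)$, we obtain $J_n\ge\sigma\|r_n\|^2$.

The next lemma contains discrete analogues of the energy and virial identities of mechanics.

**Lemma 4.** The following relations hold:
$$U_N+(1+\xi)\Big(2\sum e_n+\mathcal E\Big)+\mathcal J+\big(1-2p(1-\xi)\big)L\le2(p-1)\mathcal Z+\xi(1+\xi)\mathcal Y+O(\mathcal N),\tag{12}$$
$$\mathcal Z=(1-\xi)L+(1+\xi)\mathcal S+O(\mathcal N),\tag{13}$$
$$\mathcal Y\le\frac L{1-\xi}-\frac{3-\xi}{(1-\xi)^2}\mathcal S+6(\mathcal E+\mathcal R)+O(\mathcal N).\tag{14}$$

*Proof.* Take squared norms in the second line of (9) and divide by $n+1$. Since $n/((n+1)\kappa_n^2)=1+(2p-1)/n+O(n^{-2})$, we get
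$$2\zeta_{n+1}=U_{n+1}-U_n-(2p-1)\|z_n\|^2+\frac1n+O(\omega_n/n).\tag{15}$$
The first line of (9) gives, up to errors $O(\omega_n/n)$,
$$\|\pi_n-r_n\|^2=\|v_{n+1}\|^2+2\zeta_{n+1}+\|z_n\|^2-\frac{2p}n,$$
$$\|\pi_n\|^2=(1+\xi)\|u_n\|^2-\xi\|v_{n-1}\|^2+\xi(1+\xi)\|u_n-v_{n-1}\|^2-\frac{2p\xi}n.$$
Consequently,
$$\begin{aligned}&J_n+\|v_{n+1}\|^2+\xi\|v_{n-1}\|^2-(1+\xi)\|u_n\|^2+2\zeta_{n+1}+\|z_n\|^2+G_{n+1}-G_n\\&\qquad=\frac{2p(1-\xi)}n+\xi(1+\xi)\|u_n-v_{n-1}\|^2+O(\omega_n/n).\end{aligned}\tag{16}$$
Insert (15), sum, and use (10). Since $v_n$ and $G_n$ are bounded, this proves (12).

Next, (9) implies
$$\Delta_{n+1}-\xi\Delta_n=-z_n-(1+\xi)e_nu_n-r_n+O(1/n).\tag{17}$$
Its second line also gives, up to errors $O(\omega_n/n)$,
$$\langle z_n,\Delta_{n+1}\rangle=\zeta_{n+1}-\zeta_n-\frac1n,\qquad\langle z_n,\Delta_n\rangle=\zeta_n-\zeta_{n-1}-\frac1n.\tag{18}$$
Take the inner product of (17) with $z_n$ and use (11) and (18):
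$$\zeta_{n+1}-(1+\xi)\zeta_n+\xi\zeta_{n-1}=\frac{1-\xi}n-\|z_n\|^2-(1+\xi)e_n\langle u_n,z_n\rangle+O(\omega_n/n).\tag{19}$$
Summation proves (13).

Finally, put $\Delta_n'=\Delta_n+z_n/(1-\xi)$ and $q_n=\Delta_n'-e_nu_n$. By (17) and (11),
$$\|\Delta_{n+1}'\|\le\xi\|\Delta_n'\|+(1+\xi)|e_n|+\|r_n\|+O(1/n).$$
Minkowski's inequality gives
$$\Big(\sum\|q_n\|^2\Big)^{1/2}\le\frac{2\sqrt{\mathcal E}+\sqrt{\mathcal R}}{1-\xi}+O(1).$$
Since $5/(1-\xi)^2<6$, it follows that
$$\sum\|q_n\|^2\le6(\mathcal E+\mathcal R)+O(1).\tag{20}$$
On the other hand, $q_n=(u_n-v_{n-1})+z_n/(1-\xi)$ and $u_n-v_{n-1}=\Delta_n-e_nu_n$. Expanding the square and using (18), we find
$$\sum\|q_n\|^2=\mathcal Y+\frac{2(\mathcal S-L)}{1-\xi}+\frac{\mathcal Z}{(1-\xi)^2}+O(\mathcal N).$$
Together with (13) and (20), this proves (14). □

To use (12) we need a lower bound on $\sum e_n$. We obtain it from the area spanned by consecutive iterates in a suitable planar image of the trajectory. This is where $A_4$ enters.

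**Lemma 5.** We have $x^n\ne0$ for all $n$, and
$$2(1+\xi)\sum e_n\ge\Big[(1-\xi)(4p-1)-\frac{2(1-2\xi)}{1-\xi}\Big]L-(1-\xi)\log U_N-6\xi M\mathcal E-O(\mathcal N).\tag{21}$$

*Proof.* By Lemma 1(i), the vectors $P_Vx^n$ satisfy the recurrence
$$a_{n+1}=(1-\varepsilon_n)\big(a_n+\alpha_n(a_n-a_{n-1})-\beta_n(a_{n-1}-a_{n-2})\big),\qquad n\ge0.\tag{22}$$

Suppose first that $\xi>0$. Then $\beta_n>0$, so the span of three consecutive terms does not depend on $n$. By $A_4$, any three consecutive terms are linearly independent. Hence there is a bounded linear map $\Phi:V\to\mathbb R^2$ such that $a_n=\Phi P_Vx^n$ satisfies
$$a_{m-2}=(1,-2),\qquad a_{m-1}=(1,-1),\qquad a_m=(1,0).$$
This planar sequence also obeys (22).

If $\xi=0$, then $\alpha_n>0$ shows in the same way that any two consecutive terms are independent. In that case we prescribe only $a_{m-1}$ and $a_m$, and omit $B_n$, $b_n$, and all terms with a factor $\xi$ below.

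Let
$$W_n=\det(a_{n-1},a_n),\qquad B_n=\det(a_{n-1}-a_{n-2},a_n-a_{n-1}).$$
Then $W_{m-1}=W_m=1$ and $B_m=0$. By (22),
$$W_{n+1}=(1-\varepsilon_n)(\alpha_nW_n-\xi W_{n-1}+\xi B_n),\qquad B_{n+1}=\varepsilon_nW_n+(1-\varepsilon_n)\xi B_n.$$
Put $j_n=W_n/W_{n+1}$, $f_n=j_n-1$, and $b_n=B_n/W_n$. By induction, $W_n>0$, $B_n\ge0$, and $0<j_n\le2M$. Indeed, the induction hypothesis and (8) give
$$\frac{W_{n+1}}{W_n}\ge(1-\varepsilon_n)\Big(\frac1M-2\xi M\Big)\ge\frac1{2M}.$$
Since $b_{n+1}=j_n(\varepsilon_n+(1-\varepsilon_n)\xi b_n)$ and $2\xi M<1$, we also have $b_n=O(1/n)$.

The recurrence for $W_n$ can be rewritten as
$$(1+\xi)(f_n-e_n)=\xi t_n(j_nj_{n-1}-1)+t_n\Big(\frac1{n+1}-\xi j_nb_n\Big).\tag{23}$$
Because $j_nj_{n-1}-1=f_n+j_nf_{n-1}$, it follows from (8) that
$$|f_n|\le|e_n|+\tfrac1{200}|f_n|+\tfrac1{10}|f_{n-1}|+O(1/n).$$
Hence
$$\sum f_n^2\le2\mathcal E+O(1),\qquad\sum\frac{|f_n|}n=O(\mathcal N).$$

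Summing $b_{n+1}=1/n+\xi b_n+O(|f_n|/n+n^{-2})$ gives $\sum b_n=L/(1-\xi)+O(\mathcal N)$. The last term of (23) therefore sums to $\frac{1-2\xi}{1-\xi}L+O(\mathcal N)$. Also,
$$t_n(j_nj_{n-1}-1)=f_n+f_{n-1}+e_n(f_n+f_{n-1})+t_nf_nf_{n-1}.$$
The last two terms here sum to at most
$$\mathcal E+(M+1)\sum f_n^2+O(1)\le3M\mathcal E+O(1).$$
Thus (23) yields
$$(1-\xi)\sum f_n\le(1+\xi)\sum e_n+3\xi M\mathcal E+\frac{1-2\xi}{1-\xi}L+O(\mathcal N).$$

On the other hand,
$$W_N=\det(a_N,a_N-a_{N-1})=O(\|x^N\|\|d^N\|)=O\big(\sqrt{NU_N}\,\eta_N^2\big).$$
Since $f_n\ge\log j_n$ and $L=\log N+O(1)$,
$$\sum f_n\ge-\log W_N\ge\Big(2p-\frac12\Big)L-\frac12\log U_N-O(1).$$
The two bounds on $\sum f_n$ give (21). □

**Lemma 6.** The sequence $\{U_n\}$ is bounded, $\sum_{n\ge m}\zeta_n^2<\infty$, and $\{\omega_n^2\}$ is small. Moreover,
$$-(1+\xi)e_n\langle u_n,z_n\rangle=\zeta_n^2+\mu_n/\sqrt n.\tag{24}$$

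*Proof.* **Step 1: combining the estimates.** Insert (13), (14), and (21) into (12). The multiples of $L$ cancel exactly, because
$$1-2p(1-\xi)+(1-\xi)(4p-1)-\frac{2(1-2\xi)}{1-\xi}=2(p-1)(1-\xi)+\frac{\xi(1+\xi)}{1-\xi}.$$
We have $U-(1-\xi)\log U\ge U/2$ for $U>0$. Also $6\xi(1+\xi)\le7\xi$ and $7\xi\mathcal R\le\mathcal J/2$. Therefore
$$\tfrac12U_N+(1-6\xi M-7\xi)\mathcal E+\tfrac12\mathcal J\le\chi\mathcal S+O(\mathcal N),$$
where
$$\chi=(1+\xi)\Big(2(p-1)-\frac{\xi(3-\xi)}{(1-\xi)^2}\Big)\le(1+\xi)(1-\nu).$$

Suppose that a sequence $K_N\ge1$ satisfies
$$\mathcal N=O(K_N),\qquad-O(K_N)\le\mathcal S\le(1+\xi)\mathcal E+O(K_N).\tag{25}$$
Then $\chi\mathcal S\le(1-\nu+3\xi)\mathcal E+O(K_N)$, whatever the sign of $\chi$. By (8), $\nu-6\xi M-10\xi\ge\nu/2$. Hence (25) implies
$$U_N+\mathcal E+\mathcal J=O(K_N).\tag{26}$$

**Step 2: a logarithmic bound.** Since $\omega_n$ is bounded, $\mathcal N=O(\log N)$. By (13) and $\mathcal Z\ge0$, we have $\mathcal S\ge-O(\log N)$. Young's inequality and (13) give
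$$2\mathcal S\le(1+\xi)\mathcal E+\frac{\mathcal Z}{1+\xi}=(1+\xi)\mathcal E+\mathcal S+O(\log N).$$
So (25) and (26) hold with $K_N=\log N$. Using (13), (20), and $\Delta_n=q_n+e_nu_n-z_n/(1-\xi)$, we conclude that
$$\sum(J_n+\omega_n^2)=O(\log N),\qquad\|z_n\|=O\Big(\sqrt{\frac{\log n}n}\Big).\tag{27}$$

**Step 3: a uniform bound.** By (10), (11), and (16),
$$e_{n+1}+\xi e_{n-1}+\zeta_{n+1}=O(J_n+\omega_n^2+1/n).$$
By (18), $\zeta_{n+1}-\zeta_{n-1}=O(\omega_n^2+1/n)$. Thus $h_n=(1+\xi)e_n+\zeta_n$ satisfies
$$h_{n+1}+\xi h_{n-1}=O(J_n+\omega_n^2+1/n).\tag{28}$$
In particular, $\sum|h_n|=O(\log N)$. Since $u_n=v_n-e_nu_n$,
$$-(1+\xi)e_n\langle u_n,z_n\rangle=-(1+\xi)e_n\zeta_n+O(\|z_n\|\omega_n^2)=\zeta_n^2+O\big(\|z_n\|(\omega_n^2+|h_n|)\big).\tag{29}$$

A nonnegative sequence with partial sums $O(\log N)$ becomes summable after multiplication by $\sqrt{(\log n)/n}$, as one sees on dyadic blocks. By (27), both error terms in (29) are therefore summable. So is $\omega_n/n\le(\omega_n^2+1/n)/\sqrt n$. Hence $\mathcal N=O(1)$ and
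$$\mathcal S=-\sum e_n\zeta_n+O(1)=\frac1{1+\xi}\sum\zeta_n^2+O(1).\tag{30}$$
This gives $\mathcal S\ge-O(1)$. By Young's inequality, it also gives $2\mathcal S\le(1+\xi)\mathcal E+\mathcal S+O(1)$.

Thus (25) and (26) hold with $K_N=1$. The quantities $U_N,\mathcal E,\mathcal J,\mathcal R,\mathcal S$ are bounded, and (30) shows that $\sum_{n\ge m}\zeta_n^2<\infty$. Now $\|z_n\|^2=O(1/n)$, while $e_n,r_n,q_n,\theta_n$ are square summable. So $\omega_n^2$ is small. Iterating (28) shows that $h_n$ is small, and (29) gives (24). □

We can now prove the main result.

**Theorem 1.** Under Assumption 1, the sequence generated by Algorithm 1 satisfies
$$\frac{\sqrt{\varepsilon_n}}{\eta_n}\|x^n-x^*\|\to\frac{\sqrt{1-\xi}}{1+\xi},\qquad\frac{\|d^n\|}{\eta_n}\to\frac1{1+\xi},\qquad\frac{\langle x^n-x^*,d^n\rangle}{\|x^n-x^*\|\,\|d^n\|}\to0.$$

*Proof.* Recall that $x^*=0$. Put
$$U_*=1-\xi,\qquad\Theta_n=\frac{\sqrt n\,(\zeta_n-\xi\zeta_{n-1})}{1-\xi}.$$
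By Lemma 6, the sequences $U_n$, $\sqrt n\,\zeta_n$, and $\Theta_n$ are bounded, and $\sum_{n\ge m}\Theta_n^2/n<\infty$. By (18), the increments of $\zeta_n$ are small. Hence
$$\zeta_n=\frac{\Theta_n}{\sqrt n}+\mu_n,\qquad\zeta_{n+1}=\frac{\Theta_n}{\sqrt n}+\mu_n,\qquad\sqrt n\,\zeta_n^2=\frac{\Theta_n^2}{\sqrt n}+\mu_n.$$
Equation (15) is now the first relation in (7).

For the second, multiply (19) by $\sqrt n/U_*$ and use (24). The left side becomes $\Theta_{n+1}-\Theta_n+O(1/n)$. The error $O(\omega_n/\sqrt n)$ is small, because it is $O(\omega_n^2+1/n)$. Thus (7) holds, and Lemma 2 gives $U_n\to1-\xi$ and $\Theta_n\to0$.

The first limit follows from $\|x^n\|=\sqrt{nU_n}\,\eta_n/(1+\xi)$. Since $\omega_n\to0$, we have $\|v_n\|\to1$, which is the second limit. Finally, (18) and $\Delta_n\to0$ give $\sqrt n(\zeta_n-\zeta_{n-1})\to0$. So $\sqrt n\,\zeta_n=\Theta_n+o(1)\to0$, which gives the third limit. □

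In Theorem 1 the upper-level mapping $F=I$ vanishes at the solution. The next result shows that the same law occurs when it does not.

**Theorem 2.** Let $C$ be a closed affine subspace parallel to a subspace $V$, let $Q=\mathcal H_2$, and let $x^*=P_C0$. Suppose that $0\le p<3/2$, $0\le\xi<\min\{1,3-2p\}/2000$, and $\gamma>1+\xi$. If $P_Vx^{-2},P_Vx^{-1},P_Vx^0$ are linearly independent, then Algorithm 1 satisfies (4).

*Proof.* Here $Ty=P_Vy+x^*$ and $x^*\perp V$. Thus $\tilde x^n=P_Vx^n$ satisfies (22), and
$$x^n-x^*=\tilde x^n-\frac{x^*}{n+1}\qquad(n\ge1).$$
It follows that
$$\|d^n\|^2=\|\tilde x^n-\tilde x^{n-1}\|^2+\theta_n^2\eta_n^2,\qquad\theta_n=O(n^{p-2}).$$
Since $p<3/2$, the sequence $\theta_n$ is square summable.

So $\{\tilde x^n\}$ is generated by the rule of Remark 2 for the problem in which both spaces and both cones equal $V$ and the operator is the identity. This problem satisfies $A_2$ for every $c\in(0,1)$, and $A_3$ holds when $c$ is small enough. Theorem 1 therefore applies to $\tilde x^n$. Since $1/n=o(\eta_n/\sqrt{\varepsilon_n})$, (4) follows. □

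**Corollary 1.** In the setting of Theorem 1 or Theorem 2, $x^n\to x^*$ if and only if $p>1/2$. In that case, the first index $N(\tau)$ with $\|x^n-x^*\|\le\tau$ satisfies
$$N(\tau)\sim\Big(\frac{\bar\eta\sqrt{1-\xi}}{(1+\xi)\tau}\Big)^{2/(2p-1)}\qquad(\tau\downarrow0).$$
For $\gamma=\xi=0$ and the same $x^0$, the error has exact order $1/n$, and the corresponding index $N_0(\tau)$ has exact order $1/\tau$. Hence $N(\tau)/N_0(\tau)\to\infty$.

*Proof.* The first claim follows from (4). By the linear independence shown in Lemma 5, $P_Vx^n\ne0$ for every $n$, so $N(\tau)\to\infty$. Applying (4) at the indices $N(\tau)-1$ and $N(\tau)$ gives the formula.

Without inertia, Lemma 1(i) gives $\|P_Vx^0\|\le(n+1)\|x^n\|\le\|x^0\|$ in the conic case. In the affine case, $(n+1)(x^n-x^*)=P_Vx^0-x^*$ for $n\ge1$. Finally, $2/(2p-1)>1$. □

For $1<p<3/2$, these runs satisfy the hypotheses of [14, Theorem 1]. Consequently, no bound of the form $o(\eta_n/\sqrt{\varepsilon_n})$, and in particular no $O(\varepsilon_n)$ bound, can be added to that theorem. This remains true in finite dimensions, for polyhedral constraints, and after removing any null set of starting points.

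## 4 Application to a published numerical example

Example 3 of [14] takes
$$C=\{x\in\mathbb R^{200}:\langle a,x\rangle\ge0\},\qquad Q=\{y\in\mathbb R^{150}:\langle q,y\rangle\ge0\}.$$
The entries of $A$ and of the starting points are drawn from $[-10,10]$, and those of $a$ and $q$ from $[2,10]$. We take all draws to be independent and uniform. The parameters are $\rho=0.99$, $\gamma=10^6$, $\xi=10^{-4}$, $\bar\eta=1$, and $p=1.01$.

**Corollary 2.** With probability at least $1-\exp(-10)$, the iterates in this example satisfy
$$\|x^n-x^*\|\sim\frac{\sqrt{0.9999}}{1.0001}\,n^{-0.51},$$
and $N(\tau)/N_0(\tau)$ has exact order $\tau^{-49/51}$ as $\tau\downarrow0$.

*Proof.* Condition $A_1$ holds. Since $\dim V\ge198$, condition $A_4$ holds almost surely. For $c=1/2$ we have $\nu(1-c)^2/2000=1.225\cdot10^{-4}$, so $A_3$ holds.

Put $b=A^Tq$. Condition $A_2$ with $c=1/2$ fails only if $\langle a,b\rangle<-\frac12\|a\|\|b\|$. Given $a$, $q$, and the numbers $|b_i|$, the signs of the $b_i$ are independent and symmetric. Hoeffding's inequality [9] bounds the conditional probability of failure by
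$$\exp\Big(-\frac{\|a\|^2\|b\|^2}{8\sum_ia_i^2b_i^2}\Big)\le\exp\Big(-\frac{\|a\|^2}{800}\Big).$$
Since $\mathbb Ea_i^2=124/3$ and $\mathbb Ea_i^4<2500$,
$$\mathbb E\exp(-a_i^2/800)\le1-\frac{124}{2400}+\frac{2500}{2\cdot800^2}<0.951<\exp(-1/20).$$
The failure probability is therefore at most $\exp(-200/20)$. Theorem 1 and Corollary 1 complete the proof. □

**Remark 3.** Corollary 2 is asymptotic, so it does not contradict the iteration counts reported in [14] for the tolerances $10^{-3}$ and $10^{-4}$. It shows that inertia is a disadvantage once the tolerance is small enough.

At the reported stopping index $n=2498$, the asymptotic formula gives about $0.018$, far above $10^{-4}$. This suggests that the stopping test, which uses the known solution, was met during a transient passage near $x^*$. We have not proved this interpretation of the finite run.

## 5 Conclusions

We determined the asymptotic error, including its constant, of the safeguarded two-step inertial method of [14] on a class of conic and affine minimum-norm problems. For nondegenerate starts and the parameters in Assumption 1, the error has order $\eta_n/\sqrt{\varepsilon_n}$, which is polynomially worse than the error without inertia. In this range, the second inertial term changes only the constant, and the size of the first cap does not affect the limit.

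The proof uses $F=I$, $p<3/2$, and a bound on $\xi$ that we have not optimized. It does not cover Examples 1 and 2 of [14]. It remains open whether (4) extends to $3/2\le p<2$ or to all $\xi<1$, and what replaces it for a general strongly monotone $F$.

## References

[1] Bartlett, P.L., Long, P.M., and Bousquet, O. *The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima*, J. Mach. Learn. Res., 24 (2023).

[2] Bauschke, H.H., and Combettes, P.L. *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, Cham, 2017.

[3] Beck, A., and Teboulle, M. *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), 183–202.

[4] Censor, Y., and Elfving, T. *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 8 (1994), 221–239.

[5] Censor, Y., Gibali, A., and Reich, S. *Algorithms for the split variational inequality problem*, Numer. Algorithms, 59 (2012), 301–323.

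[6] Cuong, T.L., Anh, T.V., and Van, L.H.M. *A self-adaptive step size algorithm for solving variational inequalities with the split feasibility problem with multiple output sets constraints*, Numer. Funct. Anal. Optim., 43 (2022), 1009–1026.

[7] Dauchot, O., and Démery, V. *Dynamics of a self-propelled particle in a harmonic trap*, Phys. Rev. Lett., 122 (2019), 068002.

[8] Goujaud, B., Taylor, A., and Dieuleveut, A. *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[9] Hoeffding, W. *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), 13–30.

[10] Huy, P.V., Van, L.H.M., Hien, N.D., and Anh, T.V. *Modified Tseng's extragradient methods with self-adaptive step size for solving bilevel split variational inequality problems*, Optimization, 71 (2022), 1721–1748.

[11] Maulén, J.J., Fierro, I., and Peypouquet, J. *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791.

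[12] Poon, C., and Liang, J. *Geometry of first-order methods and adaptive acceleration*, arXiv:2003.03910.

[13] Shehu, Y., Vuong, P.T., and Zemkoho, A. *An inertial extrapolation method for convex simple bilevel optimization*, Optim. Methods Softw., 36 (2021), 1–19.

[14] Van, L.H.M., and Anh, T.V. *Two-step inertial Tseng's extragradient methods for a class of bilevel split variational inequalities*, Iran. J. Numer. Anal. Optim., advance version.
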